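# Distributed order estimation for continuous-time stochastic systems from slow samples: the exact number of sensors

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, $N\ge2$ sensors observe independent copies of a scalar stationary Gaussian ARMA process in continuous time. Each sensor samples at its own known period, which may be arbitrarily long, and no bound on the poles is available. We prove that the periods can be chosen to determine the order of every system of order at most $n$ if and only if $n\le 2^{N-1}+1$. Any rationally independent sampling rates attain this limit, through a distributed algorithm that converges almost surely. We also find the exact threshold for recovering the covariance function. We then consider systems with frequencies at most $\Omega$ whose damping, residues and pole separation obey a fixed, sufficiently small margin. For every choice of periods, finding their order takes worst-case observation time at least a constant times $\Omega^{(4n-4)/(N-1)}$. For almost every choice, the time is polynomial in $\Omega$ when $n\le2^{N-1}$, and its exponent is $(1+o(1))(4n-4)/N$ as $N/\log n\to\infty$.

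**Keywords** Stochastic differential equations · Sensor networks · Order estimation · Aliasing · Diophantine approximation

## 1 Introduction

A sensor network can complete estimation tasks that none of its members can complete alone. Order estimation is one example. Building on information criteria for a single feedback system [1], Gan and Liu in [2] estimated the order of a discrete-time model under a cooperative excitation condition. Zhu, Liu and Hu in [3] treated stochastic differential equations, and asked whether the upper bound on the order can be removed. Their sensors communicate at discrete instants but observe continuous trajectories. When the observations are sampled too, a new obstacle appears.

That obstacle is aliasing. At period $h$, poles whose difference is an imaginary multiple of $2\pi/h$ become indistinguishable, so modes can merge or cancel [4–6]. The usual remedy is prior information, such as a Nyquist bound on the poles or sparsity of the dynamics (cf. [7, 8]). Other remedies use irregular sampling [9, 10], or combine synchronized samples of one signal [11, 12]. They do not apply to periodic sensors driven by independent noises.

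Such sensors can still cooperate by using different periods. For example, Xia in [13] and Iwen in [14] recovered integer frequencies in a bounded range from several aliased spectra. Their worst-case guarantees use a number of rates at least linear in the number of modes. Linear growth is also unavoidable if one requires some sensor to see all modes separately. Although one generic period does this for a fixed system, any $N$ periods admit a system of order at most $2N$ whose order drops at every sensor.

In this paper, we show that logarithmically many sensors suffice for all systems of a given order, and we find the exact number. The setting is a scalar stationary Gaussian ARMA process, observed in independent copies at known periods. There are two main results.

* For $n\ge3$, the least number of sensors that can determine the order of every system of order at most $n$ is $1+\lceil\log_2(n-1)\rceil$ (Theorem 4). In particular, no finite network can dispense with an upper bound on the order in this setting.
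* On a class of nondegenerate systems with frequencies at most $\Omega$, the necessary observation time has exponent at least $(4n-4)/(N-1)$ in $\Omega$. Almost all periods attain this exponent up to a factor $1+o(1)$ when $N/\log n\to\infty$ (Theorem 10).

Several ingredients have earlier sources. The count of $2^N$ points in Lemma 3 is the elementary bound for arrays with zero line sums, familiar from product codes and discrete tomography (cf. [15, 16]). The finite-difference example behind the time lower bound is borrowed from super-resolution [17, 18]. The estimator uses the compactness idea of [19]. The time upper bound combines Diophantine estimates with Han's inequality [20] and a counting argument of rainbow Turán type [21].

Section 2 formulates the problem and gives the algorithm. Section 3 proves the exact thresholds, and Sect. 4 analyzes the observation time. An example and concluding remarks follow in Sects. 5 and 6.

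## 2 Problem formulation

### 2.1 Some notations and preliminaries

The imaginary unit is $\mathrm j$. An exponential polynomial is a finite sum $f(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ with nonzero polynomials $p_\lambda$. The exponent $\lambda$ has multiplicity $1+\deg p_\lambda$, and the sum of the multiplicities is the *order*, $\operatorname{ord}f$. For $h>0$, the sequence $f(kh)$ obeys a monic linear recurrence of order $\operatorname{ord}f$. Hence it vanishes for all $k\ge0$ if it vanishes for $0\le k<\operatorname{ord}f$.

We use two classical facts.

**Lemma 1** [20] *Let $X\subset\mathbb Z^L$ be finite and nonempty. There are at most $|X|\log_2|X|$ pairs $(x,i)$ such that $x\in X$ and the line through $x$ in coordinate direction $i$ contains another point of $X$.*

Indeed, let $\xi$ be uniform on $X$. Its entropy $\log_2|X|$ is at least $\sum_iH(\xi_i\mid \xi_l,\ l\ne i)$. The $i$th term is at least the probability that the corresponding line contains another point.

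**Lemma 2** (Dirichlet, see [22]) *For real $x_1,\dots,x_d$ and an integer $Q\ge1$, there is an integer $1\le q\le Q$ with $\operatorname{dist}(qx_i,\mathbb Z)\le Q^{-1/d}$ for all $i$.*

### 2.2 Problem formulation

Consider $N\ge2$ sensors on an undirected communication graph $\mathcal G$. Sensor $i$ observes the stationary solution of

$$dx_i(t)=Fx_i(t)\,dt+G\,dw_i(t),\qquad y_i(t)=Hx_i(t),\tag{1}$$

at the instants $0,h_i,2h_i,\dots$. The $w_i$ are independent standard Wiener processes, $F$ is Hurwitz, and the output is scalar and nonzero. The matrices and their dimensions are unknown. Thus (1) is the general stable Gaussian ARMA model in continuous time. It includes the steady state of the stable, input-free model in [3].

The law of $y_i$ is determined by the covariance $r(t)=E[y_i(t)y_i(0)]$, $t\ge0$. This is a real exponential polynomial with $r(0)>0$. Its exponents are the *poles* of the system, and $\bar n=\operatorname{ord}r$ is the *system order*.

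Conversely, take a nonzero real decaying exponential polynomial whose even extension has nonnegative Fourier transform. By spectral factorization, it is the covariance of a system (1), and its order is the least possible state dimension.

Suppose that $\bar n\le n$ for a known $n$. For $1\le m\le n$, let $\Theta_m\subset\mathbb R^{2m}$ be the open set of coefficient vectors of coprime polynomial pairs $(a,b)$, with $a$ monic and Hurwitz of degree $m$, and $\deg b<m$. For $\vartheta\in\Theta_m$, let $r_\vartheta$ have Laplace transform $b/a$, and put

$$\Pi(\vartheta)=|\vartheta|+\operatorname{dist}(\vartheta,\mathbb R^{2m}\setminus\Theta_m)^{-1}.$$

The sublevel sets of $\Pi$ are compact in the disjoint union $\Theta=\Theta_1\sqcup\dots\sqcup\Theta_n$. There is a unique $\bar\vartheta\in\Theta$ with $r=r_{\bar\vartheta}$.

Using the samples in $[0,T]$, set $M_i=\lfloor T/h_i\rfloor-2n+2$ and define

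$$\hat r_i(k;T)=\frac1{M_i}\sum_{l=0}^{M_i-1}y_i(lh_i)y_i((l+k)h_i),\qquad 0\le k<2n,$$

$$J(T;g)=\sum_{i=1}^N\sum_{k=0}^{2n-1}\big(\hat r_i(k;T)-g(kh_i)\big)^2 .$$

---

**Algorithm 1** Distributed order estimation from slow samples

At each time $T=2^l$ for which all $M_i\ge1$, sensor $i$ performs the following steps.

**Step 1** (Local statistics): Compute $\hat r_i(k;T)$ for $0\le k<2n$.

**Step 2** (Exchange): Forward these numbers, the period $h_i$ and all newly received data to the neighbors, for as many rounds as the diameter of $\mathcal G$.

**Step 3** (Estimation): Choose
$$\vartheta_i(T)\in\arg\min_{\vartheta\in\Theta}\big\{J(T;r_\vartheta)+T^{-1/2}\Pi(\vartheta)\big\}.$$

**Output:** The parameter $\vartheta_i(T)$ and the order $n_i(T)$ defined by $\vartheta_i(T)\in\Theta_{n_i(T)}$.

---

The penalty prevents the fitted poles from escaping to ever higher frequencies or approaching a cancellation.

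## 3 Convergence analysis of Algorithm 1

We impose one condition on the graph and one on the clocks.

**Assumption 1** The graph $\mathcal G$ is connected.

**Assumption 2** The rates $1/h_1,\dots,1/h_N$ are linearly independent over $\mathbb Q$.

**Remark 1** Assumption 2 holds for almost all periods and allows arbitrarily slow sampling. For example, take $h_i=h/\sqrt{p_i}$ with distinct primes $p_i$ and any $h>0$.

We first describe the simplest functions that are invisible to the whole network.

**Lemma 3** *Under Assumption 2, let $f\ne0$ be an exponential polynomial with $f(kh_i)=0$ for all $i$ and all $k\ge0$. Then $\operatorname{ord}f\ge2^N$. If $f$ is real and $\operatorname{ord}f<3\cdot2^{N-1}$, then*

$$f(t)=ce^{\mu t}\prod_{i=1}^N\sin(\pi q_it/h_i)\tag{2}$$

*with real $c,\mu$ and positive integers $q_i$. In that case $f$ has $2^N$ exponents, all simple and nonreal.*

*Proof* Call a finitely supported complex array on $\mathbb Z^N$ *balanced* if it sums to zero on every line parallel to a coordinate axis. We claim that a nonzero balanced array has at least $2^N$ nonzero entries. Moreover, if it has fewer than $3\cdot2^{N-1}$, its generating Laurent polynomial is a scalar multiple of some $\prod_i(X_i^{u_i}-X_i^{v_i})$.

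Both claims are clear for $N=0$. For the induction step, slice the array by its last coordinate. The slices are balanced and add up to zero, so at least two are nonzero. This gives the first claim. With fewer than $3\cdot2^{N-1}$ entries, exactly two slices are nonzero. They are opposite and each has fewer than $3\cdot2^{N-2}$ entries, which gives the second claim.

The sequences $(k^lz^k)_{k\ge0}$ are linearly independent for distinct pairs $(l,z)$ with $z\neq 0$. Hence, for each $i$, the polynomials $p_\lambda$ of $f$ sum to zero on every coset of $(2\pi\mathrm j/h_i)\mathbb Z$. By Assumption 2, each coset of $\sum_i(2\pi\mathrm j/h_i)\mathbb Z$ is a copy of $\mathbb Z^N$. On it, the coefficients of any fixed power of $t$ form a balanced array. Thus $\operatorname{ord}f\ge2^N$.

If two cosets occur, or a positive power of $t$ occurs, then $\operatorname{ord}f\ge2^{N+1}$. So $\operatorname{ord}f<3\cdot2^{N-1}$ leaves a single array of product form, and (2) holds with complex $c,\mu$. Since $\mu$ is the mean of the exponents and $f$ is real, $\mu$ is real, and then so is $c$. The exponents $\mu+\mathrm j\pi\sum_i\pm q_i/h_i$ are distinct and nonreal by Assumption 2. □

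Define

$$n_{\rm ord}(N)=2^{N-1}+1,\qquad n_{\rm cov}(N)=\begin{cases}2^{N-1}-1,&N\text{ even},\\ 2^{N-1},&N\text{ odd}.\end{cases}$$

**Theorem 4** *Let $N\ge2$.*

*(a) Under Assumptions 1 and 2, the following hold almost surely for every system (1) of order at most $n$ and every sensor $i$. If $n\le n_{\rm ord}(N)$, then $n_i(T)=\bar n$ for all large $T$. If $n\le n_{\rm cov}(N)$, then also $\vartheta_i(T)\to\bar\vartheta$.*

*(b) Let the periods be arbitrary. If $n>n_{\rm ord}(N)$, two systems of different orders, both at most $n$, give the same joint law of all samples. If $n>n_{\rm cov}(N)$, the same is true of two systems of order at most $n$ with different covariances.*

*Proof* (a) The Gaussian fourth-moment formula and the Cauchy–Schwarz inequality give

$$\operatorname{Var}\hat r_i(k;T)\le\frac2{M_i}\sum_{l\in\mathbb Z}r(|l|h_i)^2,\qquad\text{so}\qquad E\,J(T;r)=O(1/T).\tag{3}$$

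Summing over $T=2^l$ shows that $T^{1/2}J(T;r)\to0$ almost surely. Comparing the minimizer with $\bar\vartheta$ yields

$$\Pi(\vartheta_i(T))\le\Pi(\bar\vartheta)+o(1),\qquad J(T;r_{\vartheta_i(T)})\to0.$$

The estimates therefore stay in a compact subset of $\Theta$. Let $\vartheta'$ be a limit point, and put $r'=r_{\vartheta'}$ and $f=r-r'$. Then $f$ has order at most $2n$ and vanishes at the first $2n$ points of every grid, hence on every grid. It suffices to prove that $\operatorname{ord}r'=\bar n$ in the first case and that $f=0$ in the second.

Suppose that $n\le n_{\rm ord}(N)$ and the orders differ. Then $f\neq0$ and
$$\operatorname{ord}f\le2n-1\le2^N+1<3\cdot2^{N-1},$$
so (2) holds. Since $f$ has only simple exponents, an exponent common to $r$ and $r'$ has the same multiplicity in both. An exponent of just one of them is an exponent of $f$, so it is simple and belongs to a conjugate pair.

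Let $2u$ exponents belong only to the function of larger order, and $2v$ only to the other. Then $u>v$, and the larger order is at least $\max\{2u,\,2^N-2v\}$. These two numbers are even and their sum is at least $2^N+2$. As $2^{N-1}$ is even, one of them is at least $2^{N-1}+2>n$, a contradiction.

Suppose next that $n\le n_{\rm cov}(N)$ and $f\ne0$. Lemma 3 gives $2^N\le2n$, so $N$ is odd, $n=2^{N-1}$, and (2) holds. As $f$ has $2n$ distinct exponents, $r$ and $r'$ have none in common, and every term of $r$ is a term of $f$. For odd $N$, the coefficients of the exponentials in (2) are purely imaginary. This contradicts $r(0)>0$.

(b) Choose positive integers $q_i$ such that $\beta_i=\pi q_i/h_i$ satisfies $\beta_i>\sum_{l<i}\beta_l$. The sums $\sum_i\pm\beta_i$ are then distinct and nonzero. The function $f(t)=e^{-t}\prod_i\sin\beta_it$ vanishes on all grids. It is a sum of $2^{N-1}$ terms with distinct frequencies $\nu>0$. These terms are $\pm2^{1-N}e^{-t}\cos\nu t$ for even $N$, and $\pm2^{1-N}e^{-t}\sin\nu t$ for odd $N$.

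Split the terms equally to write $f=g_1-g_2$, with both $g_l$ of order $2^{N-1}$. For even $N$, exactly half of the signs are positive, and we split according to sign.

The Fourier transform of $e^{-|t|}\cos\nu t$ is at least a positive multiple of $(1+\omega^2)^{-1}$. Both this transform and that of $e^{-|t|}\sin\nu|t|$ are $O((1+\omega^2)^{-1})$. For even $N$, it follows that $g_1$ and $g_2$ are covariances, which proves the second assertion in that case.

For any $N$ and $\nu\ge0$, it also follows that

$$g_1+Me^{-t}\cos\nu t\qquad\text{and}\qquad g_2+Me^{-t}\cos\nu t$$

are covariances when $M$ is large. With $\nu=0$, both have order $2^{N-1}+1$, which settles the second assertion for odd $N$. With $\nu$ a frequency of $g_2$, their orders are $2^{N-1}+2$ and $2^{N-1}$, which gives the first assertion. In each case the samples are Gaussian and independent across sensors, so agreement on the grids gives equal laws. □

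**Remark 2** One sensor cannot distinguish $e^{-t}$ from $e^{-t}\cos(2\pi t/h_1)$. Together with Theorem 4, this gives the count $1+\lceil\log_2(n-1)\rceil$ for $n\ge3$.

**Remark 3** The order threshold also applies to stable proper scalar transfer functions with held inputs. Their zero-order-hold discretizations agree exactly when their step responses agree on the grid. The transient of a step response is a real decaying exponential polynomial of the same order as the system, and every such function occurs. The order argument in (a) did not use positivity. Hence, under Assumption 2, the $N$ discretizations determine the order among systems of order at most $n$ exactly when $n\le2^{N-1}+1$.

## 4 Analysis of the observation time

Theorem 4 excludes exact aliases, but high frequencies can produce very accurate approximate ones. We now measure their cost.

Fix $n\ge2$ and $0<\rho\le2^{-n}$. Let $\mathcal C(\Omega)$ consist of the covariances $r(t)=\sum_{a=1}^mc_ae^{\lambda_at}$, $1\le m\le n$, such that

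$$\rho\le-\operatorname{Re}\lambda_a\le\rho^{-1},\quad|\operatorname{Im}\lambda_a|\le\Omega,\quad\rho\le|c_a|\le\rho^{-1},\quad|\lambda_a-\lambda_b|\ge\rho\ \ (a\ne b).$$

Let $T^*(\Omega)$ be the infimum of the times $T$ for which some estimator, using all samples in $[0,T]$, finds the order of every member of $\mathcal C(\Omega)$ with probability at least $2/3$. As $\Omega\to\infty$, implied constants may depend on $n$, $N$, $\rho$ and the periods.

We begin with two properties of typical clocks.

**Lemma 5** *For Lebesgue almost every $(h_1,\dots,h_N)$, the following hold.*

*(a) For all $L\geq1$ and $\delta>0$, there is $c>0$ such that*
$$\Big|\sum_iq_i/h_i\Big|\ge c|q|^{-(L-1)-\delta}$$
*for every nonzero $q\in\mathbb Z^N$ with at most $L$ nonzero entries.*

*(b) Let $I$ be a set of sensors and let $\sigma>0$. For $i\in I$, fix indices $a_i,b_i\in\{1,\dots,v\}$ and numbers $0<e_i\le D$ with $\sum_{i\in I}e_i>(v-1)(1+D)$. For all large $\Omega$, no $\omega\in[-\Omega,\Omega]^v$ satisfies*
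$$|\omega_{a_i}-\omega_{b_i}|\ge\sigma,\qquad|e^{\mathrm j(\omega_{a_i}-\omega_{b_i})h_i}-1|\le\Omega^{-e_i}\qquad(i\in I).$$

*Proof* We may restrict the periods to a compact box in $(0,\infty)^N$.

For (a), the rate vectors with $|\sum_iq_i/h_i|\le|q|^{-(L-1)-\delta}$ have measure $O(|q|^{-L-\delta})$. This is summable over the stated $q$. Apply the Borel–Cantelli lemma and discard the null set on which one of the sums vanishes.

For (b), decreasing $e_i$ and $\sigma$ and increasing $D$ slightly makes them rational. Only countably many sets of data then remain. Let $Q\le\Omega<2Q$, with $Q$ a large power of two. Translate $\omega$ so that $\omega_1=0$, and round the other coordinates to multiples of $Q^{-D}$. There are $O(Q^{(v-1)(1+D)})$ possible results.

For each result, the rounded differences have modulus at least $\sigma/2$, and the $i$th condition confines $h_i$ to a set of measure $O(Q^{-e_i})$. The exceptional periods at scale $Q$ therefore have measure $O(Q^{(v-1)(1+D)-\sum e_i})$. This is summable over $Q$, and Borel–Cantelli applies again. □

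Until the end of Lemma 9, fix periods satisfying Lemma 5 and put $K=2n-1$. Let $\gamma>0$. Suppose that, along a sequence $\Omega\to\infty$, there are $r,r'\in\mathcal C(\Omega)$ of different orders with

$$|r(kh_i)-r'(kh_i)|\le\Omega^{-\gamma}\qquad(1\le i\le N,\ 0\le k<2n).\tag{4}$$

Our aim is to bound $\gamma$.

Write $r-r'=\sum_{a\in P}c_ae^{\lambda_at}$ without combining terms, so $|P|\le K$. Pass to a subsequence on which $P$ is fixed, $c_a\to\bar c_a\ne0$, each $|\lambda_a-\lambda_b|$ converges in $[0,\infty]$, and the limits

$$d_i(a,b)=\lim\frac{-\log|e^{\lambda_ah_i}-e^{\lambda_bh_i}|}{\log\Omega}\in[0,\infty]$$

exist. We call $d_i(a,b)$ the *closeness* of $a$ and $b$ at sensor $i$. Since $d_i(a,c)\ge\min\{d_i(a,b),d_i(b,c)\}$, the relation $d_i>D$ is an equivalence relation for each $D>0$.

If $d_i(a,b)>D$, there are $\delta>0$ and integers $q_i(a,b)=O(\Omega)$ with

$$\lambda_b-\lambda_a=2\pi\mathrm j\,q_i(a,b)/h_i+O(\Omega^{-D-\delta}).\tag{5}$$

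Distinct points $a,b\in P$ are *twins* if $|\lambda_a-\lambda_b|\to0$, and *separated* otherwise. Poles of one system stay at least $\rho$ apart. Thus twins come from different systems, and each point has at most one twin. Since the orders differ, some point has none. The closeness of twins equals $\lim(-\log|\lambda_a-\lambda_b|)/\log\Omega$ at every sensor.

Assign a separated pair $(a_i,b_i)$ to each sensor in a set $I$, using at most $v$ points in total. Then

$$\sum_{i\in I}\min\{d_i(a_i,b_i),D\}\le(v-1)(1+D)\qquad(D>0).\tag{6}$$

To see this, discard the terms with zero closeness. In each remaining pair the real parts approach each other, so the imaginary parts stay apart. Now apply Lemma 5(b) with $e_i$ slightly below the $i$th term.

For each separated pair, choose a sensor $i(a,b)$ of greatest closeness. Apply (6) with $v=2$, and let $D$ increase to that closeness if it is positive. We obtain

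$$\sum_{i\ne i(a,b)}d_i(a,b)\le1.\tag{7}$$

Also by (6), for $0<\eta\le1$, a separated pair has closeness greater than $\eta$ at no more than $2/\eta$ sensors.

For $D>0$, form $A_D\subset P$ as follows. From each pair of twins with closeness greater than $D$, delete both points if $\bar c_a+\bar c_b=0$, and delete one of them otherwise. The set $A_D$ is nonempty, and $|A_D|$ is nondecreasing in $D$. For $a\in A_D$, call $(a,i)$ *$D$-blocked* if $d_i(a,b)>D$ for some other $b\in A_D$.

An unblocked pair limits the accuracy of the alias.

**Lemma 6** *If $a\in A_D$ and $(a,i)$ is not $D$-blocked, then*

$$\gamma\le\sum_{b\in P\setminus\{a\}}\min\{d_i(a,b),D\}.\tag{8}$$

*Proof* Put $z_b=e^{\lambda_bh_i}$ and $B=\{b\in P:d_i(a,b)>D\}$. The set $B$ consists of $a$, its deleted twin if there is one, and pairs whose limiting coefficients cancel. Hence $\sum_{b\in B}\bar c_b\ne0$.

Define
$$W(\zeta)=\prod_{b\in P}(\zeta-z_b),\qquad R(\zeta)=\sum_{b\in P}c_b\frac{W(\zeta)-W(z_b)}{\zeta-z_b}.$$
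For bounded $\zeta$, $R(\zeta)$ is a combination, with bounded coefficients, of the sums $\sum_bc_bz_b^k$ for $k<|P|$. By (4), it is $O(\Omega^{-\gamma})$.

Take $\delta>0$ so small that no $d_i(a,b)$ lies in $(D,D+\delta]$. Since $R/W=\sum_bc_b/(\zeta-z_b)$, for large $\Omega$ we have

$$\sum_{b\in B}c_b=\frac1{2\pi\mathrm j}\oint_{|\zeta-z_a|=\Omega^{-D-\delta}}\frac{R(\zeta)}{W(\zeta)}\,d\zeta.$$

On this circle, $|\zeta-z_b|=\Omega^{-\min\{d_i(a,b),D+\delta\}+o(1)}$. The factor $b=a$ cancels against the length of the circle. The left side has a nonzero limit, so (8) holds with $D+\delta$ in place of $D$. Let $\delta\to0$. □

The next lemma is a quantitative counterpart of Lemma 3.

**Lemma 7** *(a) If $2\le L\le N$ and $D=L-1$, at most a fraction $(\log_2K)/L$ of the pairs in $A_D\times\{1,\dots,N\}$ are $D$-blocked.*

*(b) Given $a,a'\in P$, at most four points $b$, separated from both, satisfy $d_i(a,b)>3$ and $d_{i'}(b,a')>3$ for some $i\ne i'$.*

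*Proof* (a) Fix a set $I$ of $L$ sensors. Join distinct $a,b\in A_D$ by an edge of color $i\in I$ when $d_i(a,b)>D$. Label the oriented edge by $q_i(a,b)\mathbf e_i\in\mathbb Z^I$, where $\mathbf e_i$ is the $i$th unit vector.

By (5), the sum $q$ of the labels around a cycle satisfies $|q|=O(\Omega)$ and $\sum_iq_i/h_i=O(\Omega^{-D-\delta})$. Lemma 5(a), applied with $\delta/2$, gives $q=0$ for large $\Omega$. Summing labels from a root therefore maps each connected component into $\mathbb Z^I$, with edges of color $i$ parallel to axis $i$.

This map is injective for large $\Omega$. Otherwise (5) would show that two points of $A_D$ are twins with closeness greater than $D$. Lemma 1, applied to each component, now bounds the number of blocked pairs with $i\in I$ by $|A_D|\log_2K$. Averaging over $I$ proves (a).

(b) For large $\Omega$, the vector $q_i(a,b)\mathbf e_i+q_{i'}(b,a')\mathbf e_{i'}$ has exactly two nonzero entries. By (5) and Lemma 5(a) with $L=4$, it is the same for all the points $b$ in question. Thus $\lambda_b-\lambda_a$ lies within $o(1)$ of one of two numbers. Each number allows at most one point from each system. □

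We also need to control pairs whose closeness is small but positive.

**Lemma 8** *Let $0<\eta\le1$, $s=\lceil4/\eta\rceil$, and $X,Y\subset P$. Let $E\subset X\times Y$ consist of separated pairs, each colored by a sensor at which its closeness exceeds $\eta$. Suppose that, in any one color, each $x\in X$ has at most $\theta|Y|$ neighbors and each $y\in Y$ has at most $\theta|X|$. Then*
$$|E|\le(s^4\theta)^{1/s^2}|X||Y|.$$

*Proof* Choose $x_1,\dots,x_s\in X$ and $y_1,\dots,y_s\in Y$ independently and uniformly. By two applications of Jensen's inequality, all $s^2$ pairs $(x_k,y_l)$ belong to $E$ with probability at least $(|E|/(|X||Y|))^{s^2}$.

On this event two of the pairs share a color. Otherwise (6) would give $s^2\eta\le(2s-1)(1+\eta)<4s$, contrary to the choice of $s$.

Two specified pairs both lie in $E$ and share a color with probability at most $\theta$. This follows by conditioning on all variables except one that occurs in only one of the two pairs. A union bound over fewer than $s^4$ choices completes the proof. □

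**Lemma 9** *The exponent in (4) satisfies the following bounds.*

*(i) If $2^N>K$, then $\gamma\le(K-1)\lfloor\log_2K\rfloor$.*

*(ii) If $N\ge K$, then $\gamma\le(K-1)/(N-K+1)$.*

*(iii) For every $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that $\gamma\le(1+\varepsilon)(K-1)/N$ whenever $N\ge C_\varepsilon\log K$.*

*Proof* For (i), take $L=\lfloor\log_2K\rfloor+1$ in Lemma 7(a). Some pair is unblocked, and (8) applies.

For (ii), take a point $a$ without a twin and discard the sensors $i(a,b)$, $b\ne a$. At least $N-K+1$ sensors remain. By (7), none of them is $1$-blocked at $a$. Sum (8) over these sensors and use (7) again.

For (iii), fix $0<\eta<1/4$, let $s=\lceil4/\eta\rceil$, and assume $N\ge C\log K$, with $C$ sufficiently large in terms of $\eta$ alone. If $N\ge(K-1)/\sqrt\eta$, then (ii) gives

$$(1-\sqrt\eta)N\gamma\le K-1.\tag{9}$$

Suppose from now on that $N<(K-1)/\sqrt\eta$. We distinguish two cases.

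*Case 1: some $a\in A_\eta$ is $\eta$-blocked at no more than $\eta N$ sensors.* Sum (8), with $D=\eta$, over the other sensors. A twin of $a$ contributes at most $\eta N$. By (6), each point separated from $a$ contributes at most $1+\eta$. Hence

$$(1-\eta)N\gamma\le(1+\eta+\sqrt\eta)(K-1).\tag{10}$$

*Case 2: every $a\in A_\eta$ is $\eta$-blocked at more than $\eta N$ sensors.* We first show that there are many more points than sensors. Put $m=|A_\eta|$. For each $i$, arrange every nontrivial class of the relation $d_i>\eta$ on $A_\eta$ in a directed cycle of color $i$.

This produces more than $\eta Nm$ colored arcs, all between separated points. An ordered pair occurs in at most $2/\eta$ colors, and we keep one of them. Each point has at most one incoming and one outgoing arc of each color. Lemma 8 with $\theta=1/m$ gives $\eta^2Nm/2\le(s^4/m)^{1/s^2}m^2$. Therefore

$$N\le C'm^{1-1/s^2}\le C'K^{1-1/s^2},\tag{11}$$

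where $C'$ depends only on $\eta$. For large $C$, this implies $K\ge m\ge N$.

Now set
$$L=\lceil\eta^{-1}\log_2K\rceil,\qquad D=L-1,\qquad A=A_D,\qquad\theta=\frac8{\eta^2N}.$$
Then $|P|\ge|A|\ge N$. By (11) and $K\geq N\ge C\log K$, a sufficiently large $C$ also ensures

$$L\le N,\qquad ND\le\eta K,\qquad(s^4\theta)^{1/s^2}\le\eta,\qquad D(\theta+2K^{-1/2})\le\eta.\tag{12}$$

For $a\in A$, call $(a,i)$ *crowded* if the class $\{b:d_i(a,b)>\eta\}$ contains more than $\theta|X|$ points of $X$, either for $X=A$ or for $X=P$. Since $\theta|X|\ge4$, more than $\theta|X|/2$ of those points are separated from $a$. Each such point is counted at no more than $2/\eta$ sensors. Hence $a$ is crowded at no more than $8/(\eta\theta)=\eta N$ sensors.

Call $(a,i)$ *good* if it is neither crowded nor $D$-blocked. By Lemma 7(a), there are at least $(1-2\eta)N|A|$ good pairs.

Color each separated pair $(a,b)\in A\times P$ by $i(a,b)$. Let $E$ consist of those pairs whose greatest closeness exceeds $\eta$ and for which $(a,i(a,b))$ is not crowded. The neighbors of a point in one color lie in a single uncrowded class. Lemma 8 and (12) give

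$$|E|\le\eta|A|K.\tag{13}$$

Let $E'\subset E$ consist of the pairs whose greatest closeness exceeds $3$, and let $m_b$ count the $a\in A$ with $(a,b)\in E'$. At least $m_b(m_b-\theta|A|)$ ordered pairs $(a,a')$ are joined to $b$ in different colors. By Lemma 7(b),

$$\frac{|E'|^2}K\le\sum_bm_b^2\le\theta|A||E'|+4|A|^2.$$

Thus $|E'|\le|A|(\theta K+2\sqrt K)$, and (12) gives

$$D|E'|\le\eta|A|K.\tag{14}$$

Finally, sum (8) over all good pairs. Twins contribute at most $ND|A|$. By (7), a separated pair $(a,b)$ contributes at most

$$1+\eta+3\cdot\mathbf 1_E(a,b)+D\cdot\mathbf 1_{E'}(a,b).$$

Dividing by $|A|$ and using (12)–(14) and $K\ge3$, we obtain

$$(1-2\eta)N\gamma\le(1+\eta)(K-1)+5\eta K\le(1+9\eta)(K-1).\tag{15}$$

Choosing $\eta$ small in (9), (10) and (15) proves (iii). □

We can now state the result on the observation time.

**Theorem 10** *Let $n,N\ge2$ and $0<\rho\le2^{-n}$.*

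*(a) For every choice of periods, there is $c>0$ such that, for all large $\Omega$,*
$$T^*(\Omega)\ge c\,\Omega^{(4n-4)/(N-1)}.$$

*(b) For Lebesgue almost every choice of periods, the exponent*
$$\tau=\limsup_{\Omega\to\infty}\frac{\log T^*(\Omega)}{\log\Omega}$$
*satisfies each of the following bounds:*

$$\tau\le\begin{cases}(4n-4)\lceil\log_2n\rceil,&\text{if }n\le2^{N-1},\\[2pt] (4n-4)/(N-2n+2),&\text{if }N\ge2n-1,\\[2pt] (1+\varepsilon)(4n-4)/N,&\text{if }N\ge C_\varepsilon\log n.\end{cases}$$

*Here $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends only on $\varepsilon$. Under Assumption 1, these bounds are achieved by Algorithm 1 with Step 3 replaced by minimization of $J(T;\cdot)$ over $\mathcal C(\Omega)$.*

*Proof* (a) Put $m=n-1$ and $Q=\lfloor\Omega h_1/(2\pi m\lceil h_1\rceil)\rfloor$. Lemma 2 gives $1\le q\le Q$ with $\operatorname{dist}(qh_i/h_1,\mathbb Z)\le Q^{-1/(N-1)}$ for all $i$. Let $\beta=\pi q\lceil h_1\rceil/h_1$. Define $r_+$ and $r_-$ by restricting the sum

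$$2^{-m}e^{-t}\sum_{l=-m}^m\binom{2m}{m+l}e^{2\mathrm jl\beta t}$$

to even and odd $l$, respectively. Both are real with positive coefficients, so both are covariances. Their orders are $n$ and $n-1$, in some order. Their coefficients lie in $[2^{-m},2^m]$, and $\pi\le\beta\le\Omega/(2m)$. Hence both belong to $\mathcal C(\Omega)$.

Their difference is $2^me^{-t}\sin^{2m}\beta t$. With $\kappa=\Omega^{-2m/(N-1)}$, the choice of $q$ gives

$$|r_+(kh_i)-r_-(kh_i)|=O(\kappa\,k^{2m}e^{-kh_i}).$$

The two covariance matrices of the samples of sensor $i$ therefore differ by $O(\kappa)$ in operator norm, uniformly in $T$. Their eigenvalues are bounded below uniformly in $T$ and $\Omega$, because the sampled spectral densities are positive combinations of Poisson kernels with radius $e^{-h_i}$.

The Gaussian relative entropy formula now bounds the relative entropy between the two laws of all samples by $O((T+1)\kappa^2)$. A success probability of $2/3$ under both laws requires total variation distance at least $1/3$. Pinsker's inequality gives $T+1\ge c\kappa^{-2}$, which proves (a).

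(b) Let $\gamma$ exceed an applicable bound in Lemma 9. For all large $\Omega$, no two members of $\mathcal C(\Omega)$ of different orders satisfy (4). Their vectors of covariances at the $2nN$ lags are thus more than $\Omega^{-\gamma}$ apart.

The class is compact, so $J(T;\cdot)$ has a minimizer in it. This minimizer has the true order whenever $J(T;r)<\Omega^{-2\gamma}/4$. Since $|r(t)|\le n\rho^{-1}e^{-\rho t}$, the estimate (3) is uniform over the class and over $\Omega$. By Markov's inequality, a time $T=O(\Omega^{2\gamma})$ suffices.

It remains to substitute $K=2n-1$, using $\lfloor\log_2K\rfloor=\lceil\log_2n\rceil$ and $\log K\le2\log n$. □

## 5 An example

**Example 1** Take $h_1=\pi$ and $h_2=\pi/\sqrt2$. By Theorem 4, these two sensors determine the order under the bound $n=3$. They fail for $n=4$: the covariances

$$e^{-t}\big[\cos((\sqrt2-1)t)+\cos((\sqrt2+1)t)\big]\qquad\text{and}\qquad2e^{-t}\cos((\sqrt2+1)t)$$

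have orders $4$ and $2$, and their difference $2e^{-t}\sin t\,\sin(\sqrt2\,t)$ vanishes on both grids.

Now add sensors with $h_3=\pi/\sqrt3$ and $h_4=\pi/\sqrt5$, and let

$$r(t)=e^{-t}\big[1+\cos t+\cos(\sqrt2\,t)+\cos(\sqrt3\,t)+\cos(\sqrt5\,t)\big].$$

The true order is $9$. At each sensor one conjugate pair of poles merges, so every sampled process has order $8$. Even the largest local order is wrong. Since $n_{\rm ord}(4)=9$, Algorithm 1 with $n=9$ nevertheless converges almost surely to the true order at every sensor.

## 6 Concluding remarks

We determined how many periodically sampling sensors are needed to identify the order, or the covariance, of every stationary Gaussian ARMA process of bounded order in continuous time. Each additional sensor essentially doubles the admissible order, however slowly it samples. For the class $\mathcal C(\Omega)$ and almost all periods, we also found the asymptotic exponent of the observation time when $N/\log n\to\infty$.

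Several questions remain. Our bounds on that exponent do not match when $N$ is of order $\log n$, and the upper bounds omit the boundary case $n=2^{N-1}+1$. The estimators require a nonconvex minimization, for which we give no efficient method. Finally, the counterexamples use moving-average terms, so fewer sensors may suffice for the more restricted model of [3].
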